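# Width and Precision of Equivariant Linear Flows for Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow that is linear in its state can decide directed graph reachability, but in the construction of Izermine et al. (2026) the margin can be exponentially small compared with the growth of the state. We determine how far this can be improved. We consider all flows whose velocity is linear in the state, additive over edges, and equivariant under relabeling of the vertices, with an invariant initial state and linear readout. Precision is measured by $p=\log(\text{gain}\times\text{growth}^2/\text{margin})$. For $n$ vertices and $\log^3 n\le p\le n^{1/3}$, we prove that the least width of such a flow is $n^{\Theta(\log n/\log p)}$. Polynomial width therefore requires $n^{\Omega(1)}$ bits, whereas the undirected problem needs $O(\log n)$ bits at width $n$.

The lower bound comes from two explicit acyclic graphs with opposite answers whose velocity fields nearly coincide after a rotation. At polynomial width and gain, the same pair shows that per-step noise of scale $2^{-n^{\Omega(1)}}$ reduces sphere-retracted rollouts to chance, for any number of Euler steps. It also shows that equivariant unitary quantum algorithms with quasi-polynomially many queries need $\Omega(\log^2 n/\log\log n)$ qubits for directed reachability.

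## 1 Introduction

Latent reasoning models solve a problem by updating a continuous state many times. On graph reachability, Zhu et al. (2025) show that this state can hold a superposition of the vertices found so far. Their Transformer applies a threshold after every hop, which keeps the coefficients of these vertices equal. Izermine et al. (2026) remove the threshold. Their velocity is a single linear-attention head, so the flow is a matrix exponential whose coefficients count walks.

Walk counts can differ by exponential factors, and the guarantees for the linear flow reflect this. At unit gain, its margin bound is $1/(n-1)!$, while its state may grow exponentially. Many repairs seem possible. One could normalize by degrees, add damping, send messages backward, add heads, vary the weights with time, or store tuples of vertices. One could also use two devices that help trained flows, sphere retraction and selection among rollouts. A hard graph for one propagation rule does not settle which of these repairs work, since another rule may solve it easily.

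We study them together. We keep three properties of the construction: the velocity is linear in the state, it is a sum of contributions from single edges, and it treats vertex labels symmetrically. For this class, we build two graphs with opposite answers on which every sufficiently narrow flow follows almost the same trajectory, up to a rotation that its readout cannot detect (Section 3). We then construct wider flows that match this bound (Section 4).

Our contributions are: (i) We prove that every equivariant linear flow of polynomial width needs $n^{\Omega(1)}$ bits of precision. (ii) We prove a corresponding bound under per-step noise. It allows any number of Euler steps, sphere retraction, and selection among rollouts by invariant linear or quadratic scores. (iii) We determine the least width at precision $\log^3 n\le p\le n^{1/3}$, up to a constant factor in the exponent. None of the bounds uses a complexity assumption.

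## 2 Background

### 2.1 Reachability by a linear flow

**Setup.** Fix a set $\mathcal V$ of $n$ vertices containing a root $r$ and two candidates $c_1,c_2$, all distinct. An *instance* is a loopless directed graph $\mathcal G=(\mathcal V,\mathcal E)$ in which exactly one candidate $c_{i^\star}$ is reachable from $r$. Norms are Euclidean or operator norms, and $\log$ has base two.

**The walk-counting flow.** With orthonormal token embeddings $\phi_v$, the flow of Izermine et al. (2026, Theorem 1) is

$$
\dot z_t=\lambda\sum_{(u,v)\in\mathcal E}\phi_v\phi_u^\top z_t,\qquad z_0=(\phi_{\langle A\rangle}+\phi_r)/\sqrt2 . \tag{1}
$$

Here $\langle A\rangle$ is the answer token, and we have normalized $z_0$. The unreachable candidate has coefficient zero at $t=1$. A candidate at distance $j$ has coefficient at least $\lambda^j/(\sqrt2\,j!)$.

### 2.2 Equivariant linear flows

Let $\mathfrak A$ be the group of even permutations of $\mathcal V$ that fix $r,c_1,c_2$. A *state space* is a finite-dimensional Euclidean space $\mathcal H$ on which $\mathfrak A$ acts orthogonally. Its dimension is the *width*. An *equivariant family* consists of an operator $M_0$ and an operator $M_e$ for each possible edge $e$, such that

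$$
\gamma M_0\gamma^{-1}=M_0,\qquad \gamma M_e\gamma^{-1}=M_{\gamma e}\qquad(\gamma\in\mathfrak A).
$$

We write $M(\mathcal G)=M_0+\sum_{e\in\mathcal E}M_e$. This condition is weaker than symmetry under all relabelings, and it lets the weights treat the root and the candidates specially.

**Definition 1 (Equivariant linear flow).** An equivariant linear flow is an equation $\dot z_t=M_t(\mathcal G)z_t$ on $[0,1]$, where $(M_{t,0},M_{t,e})$ is an equivariant family that is bounded and piecewise continuous in $t$. The initial state $z_0$ and the readout vectors $w_1,w_2$ are $\mathfrak A$-invariant unit vectors that do not depend on the graph. The flow *solves reachability* if its margin

$$
\mu=\min_{\mathcal G}\,\langle w_{i^\star}-w_{3-i^\star},z_1\rangle
$$

over all instances is positive.

The definition includes (1). It also includes any number of linear-attention heads whose keys and values are equivariant functions of an edge.

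**Precision.** The *gain* is $B=\sup_{t,e}\|M_{t,e}\|$, which places no bound on $M_{t,0}$. The *growth* $S$ is the largest norm of the solution operator from time $s$ to time $t$, over all $s\le t$ and all instances. We define

$$
\kappa=BS^2/\mu
$$

and call $\log\kappa$ the *precision*. To first order, an error of norm $\eta B$ in one edge operator changes a score by at most $\eta\kappa$ margins. For (1) with $\lambda=1$, we have $S\le e^n$ and $\log\kappa=O(n\log n)$. Section 3.2 treats explicit noise and does not use $\kappa$.

**Order.** A representation of a permutation group has *order at most $k$* if it is spanned by vectors each of which is fixed by the pointwise stabilizer of some set of at most $k$ points. Flow (1) has order one. The tensor states $(\mathbb R^{\mathcal V})^{\otimes k}\otimes\mathbb R^C$ of Maron et al. (2019) have order at most $k$, for any number $C$ of channels. For fixed $c\ge1$ and large $n$, every state space of width at most $n^c$ has order at most $2c$ (Lemma 14).

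## 3 Linear Flows and Precision

### 3.1 Two Graphs with Nearly the Same Flow

Throughout this section, $k\ge1$ and $D\ge2$ are integers with

$$
n\ge(4D)^{3k-1}+3,\qquad\text{and}\qquad \varepsilon:=24\,(4D)^{3k-2}\,2^{-D/2}\le 3n\,2^{-D/2}. \tag{2}
$$

> **Theorem 2 (Nearly equivalent instances).** There are acyclic instances $\mathcal G_1,\mathcal G_2$, with answers $c_1,c_2$ respectively, that have the following property. Every state space of order at most $k$ carries an orthogonal map $T$ that fixes all invariant vectors, commutes with every operator that commutes with $\mathfrak A$, and satisfies
> $$\|T\,M(\mathcal G_1)\,T^{-1}-M(\mathcal G_2)\|\le\varepsilon\max_e\|M_e\|$$
> for every equivariant family.

Neither the graphs nor $T$ depend on the weights. A single rotation therefore serves at all times along the flow.

**Why the two graphs look alike.** We start from $D$ layers in which each vertex has a twin. On vectors that take opposite values on twins, each layer acts as $\sqrt2$ times an orthogonal matrix. One vertex in the last layer is reached by exactly one path, and its twin is unreachable. The reflection that exchanges these two vertices extends backward through all layers as an exact symmetry of the adjacency operator. In the first layer, it moves the entry vertex by only $2^{1-D/2}$. This defeats flows of order one.

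For higher orders, we replace each edge by a connected copy of the previous gadget, and each non-edge between consecutive layers by a disconnected copy. By induction, a state of order $k$ can tell the copies apart only if all $k$ of its indices lie inside one copy. Such a state sees a single pair of outer vertices, and the reflection argument applies again. Appendix A gives the proof.

**Corollary 3 (Precision lower bound).** *Every equivariant linear flow of order at most $k$ that solves reachability has $\kappa\ge1/\varepsilon$. In particular, for $n\ge 8^{3k-1}+3$,*

$$
\log\kappa\ \ge\ \tfrac18\,(n-3)^{1/(3k-1)}-\log(5n).
$$

Thus flows of order one need $\Omega(\sqrt n)$ bits, however many heads and channels they use. Flows of polynomial width need $n^{\Omega(1)}$ bits.

**Remark 4 (Walk counting is optimal at bounded degree).** For $k=1$, both hard instances have in- and out-degrees at most two, and the answer is at distance $D+1$. Take $S$ and $\mu$ over instances of this kind. The proof of Corollary 3 gives $\log\kappa\ge D/2-\log(96D)$ for every flow of order one. Flow (1) with $\lambda=D+1$ has $B=\lambda$, $S\le e^{2\lambda}$, and $\mu\ge1/\sqrt2$, so its precision is $O(D)$. On this class, no flow of order one improves on (1) by more than a constant factor in the number of bits as $D$ grows.

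**Remark 5 (Undirected graphs).** The obstruction depends on edge directions. For undirected graphs, take $z_0=\phi_r$ and $M_{\{u,v\}}=-\lambda(\phi_u-\phi_v)(\phi_u-\phi_v)^\top$. This is the heat flow, and $S=1$. Nonzero Laplacian eigenvalues are at least $1/n^2$, so $\lambda=n^2\ln(2n)$ gives $\mu\ge1/(2n)$. Width $n$ and precision $O(\log n)$ suffice.

### 3.2 Steps, Retraction, and Selection Do Not Remove the Obstruction

Sphere retraction eliminates norm growth, so a bound involving $S$ does not address it. We therefore consider the noisy rollout

$$
z_{t_{i+1}}=\psi\Big(z_{t_i}+\Delta t_i\,M_{t_i}(\mathcal G)z_{t_i}+\sigma\sqrt{\Delta t_i}\,\xi_i\Big),\qquad \psi(z)=z/\|z\|, \tag{3}
$$

on any grid $0=t_0<\dots<t_N=1$. It starts from $\psi(z_0+\sigma_0\xi)$ for any $\sigma_0\ge0$, and all noise vectors are independent standard Gaussians. Unlike Remark 3 of Izermine et al. (2026), this model injects noise at every step. If noise entered only at the start, $M_{t,0}$ could damp all directions orthogonal to $z_0$ before the graph is read.

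An *invariant statistic* of states $z,z'$ is a number $\langle w,z\rangle$ with $w$ invariant, or $\langle z,Cz'\rangle$ with $C$ commuting with $\mathfrak A$. Candidate logits, squared norms, and overlaps between rollouts are examples.

**Theorem 6 (Noisy rollouts).** *Draw $K$ rollouts (3) with independent noise, order at most $k$, and gain at most $B$. Choose a candidate by any graph-independent rule based on invariant statistics of the visited states. On at least one of $\mathcal G_1,\mathcal G_2$, the probability of a correct answer is at most*

$$
\frac12+\frac{\varepsilon B\sqrt K}{4\sigma}.
$$

*The bound also holds if each step chooses its equivariant family, of gain at most $B$, from invariant statistics of the states visited so far.*

The bound does not involve $N$. At polynomial width, gain, and $K$, accuracy is $1/2+o(1)$ already for some $\sigma=2^{-n^{\Omega(1)}}$. Majority voting and selection by the gap between the candidate logits are both covered.

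## 4 Scaling to Wider States

Corollary 3 weakens as the order grows. The next construction shows that it must.

**Theorem 7 (Norm-preserving flows).** *For all sufficiently large $n$ and every integer $1\le j\le\log n$, there is an equivariant linear flow that solves reachability with skew-symmetric velocity matrices, order at most $2j$, width at most $n^{4j}$, and*

$$
S=1,\qquad \mu\ge\tfrac12,\qquad B\le10\,n^{5j\lceil n^{1/j}\rceil}.
$$

The flow follows the recursion of Savitch (1970) with $j$ levels. Each level counts walks of length $\lceil n^{1/j}\rceil$ in the relation computed by the level below. It then turns a nonzero count into a value close to one by the fixed-point amplification of Grover (2005). This step plays the role of a threshold and is linear in the state.

> **Theorem 8 (Width and precision).** Let $n$ be sufficiently large and $\log^3n\le p\le n^{1/3}$. Among equivariant linear flows that solve reachability with $\log\kappa\le p$, the least order is $\Theta(\log n/\log p)$ and the least width is
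> $$n^{\Theta(\log n/\log p)}.$$
> The implied constants are absolute.

**Quantum algorithms.** Theorem 2 also applies to discrete unitary dynamics. Consider a quantum query algorithm on a space with a unitary action of $\mathfrak A$. A query is $I-2\sum_{e\in\mathcal E}P_e$, where the $P_e$ are mutually orthogonal projections. We call the algorithm *equivariant* if $\gamma P_e\gamma^{-1}=P_{\gamma e}$, its initial state is invariant, and its other unitaries and its final measurement commute with $\mathfrak A$.

**Corollary 9.** *Fix $c$. An equivariant unitary quantum algorithm that solves every instance with probability at least $2/3$, using at most $2^{\log^c n}$ queries, needs $\Omega(\log^2n/\log\log n)$ qubits.*

## 5 Related work

**Latent reasoning on graphs.** The closest constructions are those of Zhu et al. (2025) and Izermine et al. (2026). The second gives a margin bound and a sufficient noise level for the single flow (1). It is well known that a particular linear process, such as a random walk, can reach a target with exponentially small weight; Apers and Edenhofer (2024) give an example that a different linear operator solves. Theorem 2 gives one pair of graphs that is hard for all equivariant families of a given order.

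**Restricted models for reachability.** Cook and Rackoff (1980) prove an $\Omega(\log^2n/\log\log n)$ space bound for jumping automata. Berman and Simon (1983) and Poon (1993) extend this line of work to randomized automata and to automata that read vertex names. The idea of nesting gadgets so that each level consumes a pebble comes from these papers. Their pebbles advance along outgoing edges or jump to other pebbles. A linear flow can also move backward, spread over all vertices, and cancel amplitudes, so it requires a different gadget and a different induction. Quasi-polynomial lower bounds are also known for monotone switching networks (Potechin, 2010) and monotone real span programs (Robere et al., 2016). We assume symmetry and make no monotonicity assumption.

**Orthogonal equivalence of graphs.** Exact orthogonal similarity between different graphs is classical (Godsil and McKay, 1982). Grohe, Rattan, and Seppelt (2022) relate exact intertwiners on tensor spaces to homomorphism counts. Our intertwiner must be approximate, since (1) does separate the two graphs. The base gadget is the two-lift (Bilu and Linial, 2006) of the signed space-time graph of the Hadamard walk (Ambainis et al., 2001).

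**Quantum space.** Logarithmic quantum space suffices for undirected reachability (Belovs and Reichardt, 2012) and for directed graphs with few paths (Apers and Edenhofer, 2024). Jeffery and Pass (2025) list the general directed case as open. Corollary 9 shows that a unitary algorithm for it would have to break the symmetry between vertex labels. Castro-Silva, Gur, and Strelchuk (2025) study a different symmetric model, in which the group permutes qubits. Castro-Silva, Dancy, and Strelchuk (2026) prove entanglement lower bounds for such circuits.

## 6 Limitations

The lower bounds concern velocities that are linear in the state, apart from the gating allowed in Theorem 6, and additive over edges. They do not cover softmax attention, coordinatewise nonlinearities, or selection scores that sort all vertex logits. In particular, they do not bound trained Transformers.

Equivariance cannot be dropped. Reachability has formulas of depth $O(\log^2n)$, and hence permutation branching programs of width five and length $2^{O(\log^2n)}$ (Barrington, 1989). Embed $S_5$ in $SO(6)$ and write each instruction as $\exp(X_0+\mathbf 1_{e\in\mathcal E}(X_1-X_0))$ with $X_0,X_1$ skew-symmetric of norm at most $\pi$. This gives a non-equivariant linear flow of width six and precision $O(\log^2n)$.

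The flows of Theorem 7 depend on time and have superpolynomial gain. We do not claim that they can be integrated in polynomially many steps. The constants in Theorem 8 are not matched. At order one, the optimal precision for general graphs lies between $\Omega(\sqrt n)$ and $O(n\log n)$.

## 7 Conclusion

The poor conditioning of the walk-counting flow is shared by every equivariant linear flow of polynomial width. Under per-step noise, it persists with more steps, sphere retraction, and selection by invariant statistics. Within this class, reducing the precision to $p$ bits takes width $n^{\Theta(\log n/\log p)}$ for $\log^3n\le p\le n^{1/3}$. A robust construction of polynomial width must leave the class, for example by restoring a threshold between hops.

## Appendix Overview

- Appendix A constructs the two graphs and proves Theorem 2.
- Appendix B derives the bounds for exact flows and noisy rollouts.
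- Appendix C constructs the norm-preserving flows.
- Appendix D relates order to width and proves Theorem 8 and Corollary 9.

## A Nearly Equivalent Instances: Construction and Proofs

### A.1 Notation and preliminaries

For a finite group $\Gamma$ and $T=\sum_\gamma a_\gamma\gamma\in\mathbb R[\Gamma]$, write $T^*=\sum_\gamma a_\gamma\gamma^{-1}$. We call $T$ a *signed relabeling* if $T^*T=1$ and $\sum_\gamma a_\gamma=1$. Signed relabelings form a group. In every orthogonal representation they act orthogonally, fix invariant vectors, and preserve subrepresentations. They also commute with every equivariant linear map between representations.

**Lemma 10 (Prescribing a signed relabeling).** *Let $\rho_1,\dots,\rho_q$ be pairwise non-isomorphic, nontrivial, absolutely irreducible orthogonal representations of $\Gamma$. Given orthogonal matrices $O_i$ of the corresponding sizes, some signed relabeling acts as $O_i$ in $\rho_i$ for every $i$.*

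*Proof.* Set

$$
T=1+\sum_i\frac{\dim\rho_i}{|\Gamma|}\sum_{\gamma}\operatorname{tr}\big((O_i-I)\rho_i(\gamma^{-1})\big)\,\gamma .
$$

By Schur orthogonality, $T$ acts as $O_i$ in $\rho_i$ and as the identity in every other complex irreducible representation, including the trivial one. It is therefore unitary in each of them, and $T^*T=1$. ∎

For a set $L$ with at least four elements, let $\mathrm{St}(L)\subset\mathbb R^L$ be the functions with sum zero. The alternating group $\mathrm{Alt}(L)$ is 2-transitive, so $\mathrm{St}(L)$ is an absolutely irreducible representation of it. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_v$ for a coordinate vector.

### A.2 The base gadget

**Layers and slots.** Let $L_1,\dots,L_D$ be disjoint copies of $\mathbb Z_D\times\{0,1\}\times\{\pm1\}$, each of size $4D$. Add a source layer $L_0=\{s\}$ and a sink layer $L_{D+1}=\{s'\}$. The *slots* are the elements of

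$$
F=\bigcup_{i=0}^DF_i,\qquad F_i=L_i\times L_{i+1}.
$$

Their number is at most $m:=16D^3$. The group $\Lambda=\prod_{i=1}^D\mathrm{Alt}(L_i)$ acts transitively on each $F_i$.

**Edges.** For $1\le i<D$, join $L_i$ to $L_{i+1}$ by the edges

$$
(j,\alpha,\eta)\longrightarrow\big(j+\beta,\ \beta,\ (-1)^{\alpha\beta}\eta\big),\qquad\beta\in\{0,1\}. \tag{4}
$$

This bipartite graph is 2-regular. Let $A$ be its matrix, with rows indexed by $L_i$.

Put $a=(0,0,1)\in L_1$. The first coordinate at the end of a path from $a$ to $L_D$ counts the steps with $\beta=1$, and there are $D-1$ steps in total. Exactly one path therefore ends with first coordinate $D-1$. Call its endpoint $b_1$. Let $b_0$ be the same vertex with the opposite sign, which is unreachable from $a$.

For $y\in\{0,1\}$, let $E^y\subset F$ consist of the edges (4) together with $(s,a)$ and $(b_y,s')$. Then $s$ reaches $s'$ in $E^y$ exactly when $y=1$. Let $X_i^y$ be the diagonal projection of $\mathbb R^{F_i}$ onto the coordinates in $E^y$.

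**Lemma 11 (Reflection).** *There is a signed relabeling $T_*\in\mathbb R[\Lambda]$ such that*

$$
T_*X_i^1T_*^{-1}=X_i^0\quad(1\le i\le D),\qquad \|T_*X_0^1T_*^{-1}-X_0^0\|\le2^{1-D/2}.
$$

*Proof.* Call a function on a layer *odd* if it has the form $g(j,\alpha,\eta)=\eta\,h(j,\alpha)$. Both $A$ and $A^\top$ preserve odd functions. In terms of $h$, the map $A$ is

$$
h\longmapsto\Big((j,\alpha)\mapsto\textstyle\sum_\beta(-1)^{\alpha\beta}h(j+\beta,\beta)\Big).
$$

This is a permutation followed by $2\times2$ Hadamard blocks. Hence $A^\top A=2I$ on odd functions.

Define $g_D=(\mathbf 1_{b_1}-\mathbf 1_{b_0})/\sqrt2$ and $g_i=Ag_{i+1}/\sqrt2$. These are odd unit vectors, so each is orthogonal to $\mathbf 1$, and

$$
Ag_{i+1}=\sqrt2\,g_i,\qquad A^\top g_i=\sqrt2\,g_{i+1}. \tag{5}
$$

There is one path from $a$ to $b_1$ and none to $b_0$, so $g_1(a)=2^{-D/2}$. The reflections $U_i=I-2g_ig_i^\top$ fix $\mathbf 1$ and satisfy

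$$
U_D\mathbf 1_{b_1}=\mathbf 1_{b_0},\qquad\|U_1\mathbf 1_a-\mathbf 1_a\|=2^{1-D/2}. \tag{6}
$$

We next extend the reflections to slots. Fix $1\le i<D$ and write $X=X_i^0=X_i^1$. In $\mathbb R^{F_i}=\mathbb R^{L_i}\otimes\mathbb R^{L_{i+1}}$, let $\mathcal N$ be the span of

$$
g_i\otimes\mathbf 1,\qquad\mathbf 1\otimes g_{i+1},\qquad X(g_i\otimes\mathbf 1),\qquad X(\mathbf 1\otimes g_{i+1}).
$$

Let $\Theta_i$ be $-I$ on $\mathcal N$ and $I$ on $\mathcal N^\perp$. The orthogonal projection $X$ preserves $\mathcal N$, so it commutes with $\Theta_i$.

If $f\perp g_i$, the inner products of $f\otimes\mathbf 1$ with the four spanning vectors are

$$
4D\langle f,g_i\rangle,\qquad\langle f,\mathbf 1\rangle\langle\mathbf 1,g_{i+1}\rangle,\qquad2\langle f,g_i\rangle,\qquad\langle f,Ag_{i+1}\rangle .
$$

All four vanish, the last by (5). Since $g_i\otimes\mathbf 1\in\mathcal N$, it follows that $\Theta_i(f\otimes\mathbf 1)=(U_if)\otimes\mathbf 1$ for every $f$. The second identity in (5) gives $\Theta_i(\mathbf 1\otimes f)=\mathbf 1\otimes U_{i+1}f$ in the same way. In the orthogonal decomposition

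$$
\mathbb R^{F_i}\cong\mathbb R\oplus\mathrm{St}(L_i)\oplus\mathrm{St}(L_{i+1})\oplus\big(\mathrm{St}(L_i)\otimes\mathrm{St}(L_{i+1})\big),
$$

$\Theta_i$ thus acts as $1$, $U_i$, and $U_{i+1}$ on the first three summands. Being orthogonal, it preserves the fourth.

The representations $\mathrm{St}(L_i)$ and $\mathrm{St}(L_i)\otimes\mathrm{St}(L_{i+1})$ of $\Lambda$ are nontrivial, absolutely irreducible, and pairwise non-isomorphic. By Lemma 10, some $T_*$ acts on them as $U_i$ and $\Theta_i$. It then acts as $\Theta_i$ on all of $\mathbb R^{F_i}$ for $1\le i<D$, as $U_1$ on $\mathbb R^{F_0}\cong\mathbb R^{L_1}$, and as $U_D$ on $\mathbb R^{F_D}\cong\mathbb R^{L_D}$. The claims follow from $\Theta_iX=X\Theta_i$ and (6), using $\|uu^\top-vv^\top\|\le\|u-v\|$ for unit vectors. ∎

Set $\theta=8D\,2^{-D/2}$. Let $\Lambda_e$ be the stabilizer of a slot $e$. In an orthogonal representation of $\Lambda$, let $\Pi_e$ be the average of the elements of $\Lambda_e$, which is the orthogonal projection onto their fixed vectors.

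**Lemma 12 (Operators that see one slot).** *Let $\Lambda$ act orthogonally on $\mathcal H$. Suppose that operators $(\Delta_e)_{e\in F}$ satisfy $\gamma\Delta_e\gamma^{-1}=\Delta_{\gamma e}$ and $\Delta_e=\Pi_e\Delta_e\Pi_e$. Then*

$$
\Big\|T_*\Big(\sum_{e\in E^1}\Delta_e\Big)T_*^{-1}-\sum_{e\in E^0}\Delta_e\Big\|\le\theta\max_e\|\Delta_e\|.
$$

*Proof.* Fix $i$ and a slot $o\in F_i$. For each $e\in F_i$, choose $\gamma_e\in\Lambda$ with $\gamma_eo=e$. Define

$$
R:\mathcal H\to\mathbb R^{F_i}\otimes\mathcal H,\qquad Rz=\sum_{e\in F_i}\mathbf 1_e\otimes\Pi_o\gamma_e^{-1}z .
$$

Since $\Pi_o\gamma=\Pi_o$ for $\gamma\in\Lambda_o$, this map does not depend on the choices. Replacing $\gamma_{\gamma e}$ by $\gamma\gamma_e$ then gives $R\gamma=(\gamma\otimes I)R$ for all $\gamma\in\Lambda$. The same identity holds for every element of $\mathbb R[\Lambda]$. Moreover, $\|R\|^2\le|F_i|$ and

$$
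\sum_{e\in E^y\cap F_i}\Delta_e=R^\top(X_i^y\otimes\Delta_o)R .
$$

The contribution of $F_i$ to the difference in the lemma is therefore

$$
R^\top\big((T_*X_i^1T_*^{-1}-X_i^0)\otimes\Delta_o\big)R .
$$

By Lemma 11, it vanishes for $i\ge1$ and has norm at most $4D\cdot2^{1-D/2}\|\Delta_o\|$ for $i=0$. ∎

### A.3 Nesting the gadget

We define graphs $J_k^0,J_k^1$ with source $s$, sink $s'$, and a common interior $\Omega_k$. We also define a group $\Gamma_k$ of permutations of $\Omega_k$. For $k=1$, the edge set of $J_1^y$ is $E^y$, the interior is $\Omega_1=L_1\cup\dots\cup L_D$, and $\Gamma_1=\Lambda$.

For $k\ge2$, let $\Omega_k=\Omega_1\sqcup(F\times\Omega_{k-1})$. On each slot $e=(u,v)$, place a gadget with source $u$, sink $v$, and interior $\Omega^e=\{e\}\times\Omega_{k-1}$. In $J_k^y$, this gadget is a copy of $J_{k-1}^1$ if $e\in E^y$, and a copy of $J_{k-1}^0$ otherwise. There are no other edges.

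Let $\Gamma^e$ be the copy of $\Gamma_{k-1}$ that acts on $\Omega^e$ and fixes all other vertices. Extend the action of $\Lambda$ by $\gamma(e,\omega)=(\gamma e,\omega)$. The group $\Gamma_k$ is generated by $\Lambda$ and all the $\Gamma^e$. Note that $\Lambda_e$ fixes $\Omega^e$ pointwise.

By induction, $J_k^y$ is acyclic, and its source reaches its sink exactly when $y=1$. It has at most $m^k$ edges, and

$$
|\Omega_k|\le4D^2(1+m+\dots+m^{k-1})\le8D^2m^{k-1}\le\tfrac12(4D)^{3k-1}. \tag{7}
$$

**Proposition 13.** *There is a signed relabeling $T_k\in\mathbb R[\Gamma_k]$ with the following property. Let $\mathcal H$ be an orthogonal representation of $\Gamma_k$ of order at most $k$. Let $(M_f)$ be a $\Gamma_k$-equivariant family indexed by the possible edges on $\Omega_k\cup\{s,s'\}$, with $\|M_f\|\le1$ and no constant term. Then*

$$
\|T_kM(J_k^1)T_k^{-1}-M(J_k^0)\|\le\delta_k:=(3\cdot2^k-4)\,m^{k-1}\theta .
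$$

*Proof.* We use induction on $k$.

**Base case.** Take $T_1=T_*$. A representation of order at most one is a quotient of a sum of copies of $\mathbb R$ and of the $\mathbb R^{L_i}$. It is therefore the orthogonal sum of a trivial part and spaces $\mathrm{St}(L_i)\otimes\mathbb R^{d_i}$.

Choose a slot $o$ in an orbit of $\Lambda$, and let $L_i'$ be $L_i$ without the endpoints of $o$. Then $\Lambda_o=\prod_i\mathrm{Alt}(L_i')$ and $|L_i'|\ge7$. Under $\Lambda_o$, the space $\mathrm{St}(L_i)$ is the sum of $\mathrm{St}(L_i')$ and a fixed part. The $\mathrm{St}(L_i')$ are nontrivial, absolutely irreducible, and pairwise non-isomorphic. Since $M_o$ commutes with $\Lambda_o$, Schur's lemma shows that it acts on $\mathrm{St}(L_i')\otimes\mathbb R^{d_i}$ as $I\otimes C_i$, with $\|C_i\|\le1$.

Let $C^o$ act as $I\otimes C_i$ on all of $\mathrm{St}(L_i)\otimes\mathbb R^{d_i}$, and as zero on the trivial part. It commutes with $\Lambda$ and has norm at most one. The operator $M_o-C^o$ commutes with $\Pi_o$ and vanishes on $\ker\Pi_o$.

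Set $\Delta_e=M_e-C^o$ for $e$ in the orbit of $o$, and do this for every orbit. These operators satisfy the hypotheses of Lemma 12 and have norm at most two. The terms $C^o$ cancel in the difference, because they commute with $T_*$ and $E^0,E^1$ have equally many edges in each orbit. The error is at most $2\theta=\delta_1$.

**Inner rotations.** Let $k\ge2$. For a slot $e$, let $M^{e,y}$ be the sum of the $M_f$ over the edges of a copy of $J_{k-1}^y$ placed on $e$. Let $T^e\in\mathbb R[\Gamma^e]$ be the copy of $T_{k-1}$. Define

$$
Y_e=T^eM^{e,1}(T^e)^{-1}-M^{e,0},\qquad Z^y=\prod_{e\in E^y}T^e,\qquad C=\sum_{e\in F}M^{e,0}.
$$

Then $\|Y_e\|\le2m^{k-1}$. For $e'\ne e$, the group $\Gamma^{e'}$ fixes every vertex of the gadget on $e$. It therefore commutes with $M^{e,y}$ and with $T^e$. Hence

$$
Z^yM(J_k^y)(Z^y)^{-1}=C+\sum_{e\in E^y}Y_e . \tag{8}
$$

For $\gamma\in\Lambda$, we have $\gamma C\gamma^{-1}=C$ and $\gamma Y_e\gamma^{-1}=Y_{\gamma e}$.

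**States with fewer than $k$ indices in a gadget.** Consider the vectors that are fixed by the pointwise stabilizer in $\Gamma^e$ of some set of at most $k-1$ points of $\Omega^e$. Let $P_e$ be the orthogonal projection onto their span, and put $Q_e=I-P_e$.

The range of $P_e$ is a $\Gamma^e$-subrepresentation of order at most $k-1$. Thus $P_e$ commutes with $\Gamma^e$ and with $T^e$. The compressions $P_eM_fP_e$, for possible edges $f$ of the gadget on $e$, form a $\Gamma^e$-equivariant family of norm at most one. The induction hypothesis gives

$$
\|P_eY_eP_e\|\le\delta_{k-1}. \tag{9}
$$

**The remaining states see one slot.** For $\gamma\in\Lambda$, we have $\gamma P_e\gamma^{-1}=P_{\gamma e}$. Hence $\Pi_e$ commutes with $P_e$, $Q_e$, and $Y_e$. We claim that

$$
\Pi_eQ_e=Q_e . \tag{10}
$$

It suffices to check this on a vector $z$ fixed by the pointwise stabilizer in $\Gamma_k$ of a set $\Sigma$ with $|\Sigma|\le k$, since such vectors span $\mathcal H$.

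- If $|\Sigma\cap\Omega^e|\le k-1$, every element of $\Gamma^e$ that fixes $\Sigma\cap\Omega^e$ pointwise also fixes $\Sigma$ pointwise. So $z$ lies in the range of $P_e$, and $Q_ez=0$.
- Otherwise $\Sigma\subseteq\Omega^e$. Then $\Lambda_e$ fixes $z$, and $\Pi_eQ_ez=Q_e\Pi_ez=Q_ez$.

This proves (10).

**Outer rotation.** Set

$$
\Delta_e=Y_e-P_eY_eP_e=Q_eY_e+P_eY_eQ_e .
$$

By (10) and the commutation relations, $\Delta_e=\Pi_e\Delta_e\Pi_e$. This family is $\Lambda$-equivariant and has norm at most $4m^{k-1}$. Take $T_k=(Z^0)^{-1}T_*Z^1$. Since $T_*$ commutes with $C$, equation (8) shows that the norm in the proposition equals

$$
\Big\|T_*\Big(\sum_{e\in E^1}Y_e\Big)T_*^{-1}-\sum_{e\in E^0}Y_e\Big\| .
$$

Lemma 12 bounds the contribution of the $\Delta_e$ by $4m^{k-1}\theta$. By (9), the terms $P_eY_eP_e$ contribute at most $2m\,\delta_{k-1}$. The sum of these two bounds is $\delta_k$. ∎

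### A.4 Proof of Theorem 2

By (2) and (7), we can place two disjoint copies of $\Omega_k$ in $\mathcal V\setminus\{r,c_1,c_2\}$. Use the first as the interior of a gadget from $r$ to $c_1$, and the second for a gadget from $r$ to $c_2$. These gadgets are $(J_k^1,J_k^0)$ in $\mathcal G_1$ and $(J_k^0,J_k^1)$ in $\mathcal G_2$. All other vertices are isolated.

Alternating groups are generated by elements of order three, and hence so is $\Gamma_k$. Such elements are even permutations, so both copies of $\Gamma_k$ lie in $\mathfrak A$. The state space has order at most $k$ for each copy.

Let $T',T''$ be the two copies of $T_k$, and set $T=T'(T'')^{-1}$. This is a signed relabeling in $\mathbb R[\mathfrak A]$, so it has the stated invariance properties. Each factor commutes with the other factor, with $M_0$, and with the edge operators of the other gadget. Rescale so that $\max_e\|M_e\|\le1$. Applying Proposition 13 to each gadget bounds the error by

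$$
2\delta_k\le96D\,(32D^3)^{k-1}2^{-D/2}\le24\,(4D)^{3k-2}2^{-D/2}=\varepsilon .\qquad∎
$$

## B Exact Flows and Noisy Rollouts

### B.1 Proof of Corollary 3

Let $z_t^{(i)}$ be the solution on $\mathcal G_i$, and put $y_t=Tz_t^{(1)}$. Then $y_0=z_0$ and $\|y_t\|\le S$. Let $\Phi(1,t)$ be the solution operator on $\mathcal G_2$. Variation of constants gives

$$
y_1-z_1^{(2)}=\int_0^1\Phi(1,t)\big(TM_t(\mathcal G_1)T^{-1}-M_t(\mathcal G_2)\big)y_t\,dt,
$$

which has norm at most $\varepsilon BS^2$. Since $T$ fixes $w_1$ and $w_2$,

$$
2\mu\le\langle w_1-w_2,\ y_1-z_1^{(2)}\rangle\le2\varepsilon BS^2 .
$$

Thus $\kappa\ge1/\varepsilon$. For the explicit bound, take $D=\lfloor(n-3)^{1/(3k-1)}/4\rfloor$, and use (2) and $3\sqrt2<5$. ∎

### B.2 Proof of Theorem 6

Apply $T$ to every state of every rollout on $\mathcal G_1$. This preserves all invariant statistics, so it changes neither the chosen families nor the final decision. The map $T$ fixes $z_0$, commutes with $\psi$, and preserves the standard Gaussian law. The rotated rollouts therefore have the original initial law and follow (3) with velocity matrix $TM_{t_i}(\mathcal G_1)T^{-1}$.

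Compare them with the rollouts on $\mathcal G_2$. Given the same history, both processes choose the same family. Before retraction, their next states are Gaussian with covariance $\sigma^2\Delta t_iI$. The current state has norm one, so the means differ by at most $\Delta t_i\,\varepsilon B$. The relative entropy of this step, in nats, is at most $\Delta t_i\,\varepsilon^2B^2/(2\sigma^2)$, and applying $\psi$ cannot increase it.

By the chain rule and $\sum_i\Delta t_i=1$, the total over $K$ rollouts is at most $K\varepsilon^2B^2/(2\sigma^2)$. Pinsker's inequality bounds the total variation distance by $\varepsilon B\sqrt K/(2\sigma)$. The two instances have opposite answers, so their success probabilities sum to at most one plus this distance. ∎

## C Norm-Preserving Flows

We prove Theorem 7 by building a unitary circuit and converting it into a flow. We regard a complex space as a real space of twice the dimension. A *vertex register* is a factor $\mathbb C^{\mathcal V}$, on which $\mathfrak A$ permutes coordinates. Its uniform unit vector is $|+\rangle$. The group acts trivially on all other registers.

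### C.1 From gates to flows

A *free gate* is a graph-independent unitary that commutes with $\mathfrak A$. By the spectral theorem, it has a skew-Hermitian logarithm that also commutes with $\mathfrak A$.

An *edge gate* flips a bit when two vertex registers hold an edge. With $|-\rangle=(|0\rangle-|1\rangle)/\sqrt2$, it equals

$$
\exp\Big(\sum_{e\in\mathcal E}\mathrm i\pi\,|e\rangle\langle e|\otimes|-\rangle\langle-|\Big).
$$

Given a circuit with $Q\ge1$ edge gates, merge consecutive free gates and divide $[0,1]$ into $2Q+1$ equal intervals. On each interval, use $2Q+1$ times the logarithm of the corresponding gate as the velocity matrix. The resulting flow is equivariant and skew-symmetric. It has $S=1$ and $B=\pi(2Q+1)\le10Q$.

### C.2 One level of the recursion

Put $\ell=\lceil n^{1/j}\rceil\ge2$. Let $R_i$ be the zero-one matrix of the relation $\operatorname{dist}(u,v)\le\ell^i$, and define

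$$
O_i|u,v,b\rangle=|u,v,b\oplus R_i(u,v)\rangle .
$$

The gate $O_0$ is one edge gate followed by a free gate that flips $b$ when $u=v$. We now implement $O_i$ from exact copies of $O_{i-1}$.

**Counting walks.** The workspace consists of two vertex registers $x,x'$ in state $|+\rangle$, one bit set to zero, and a counter modulo $2\ell+3$ set to zero. To *test* a projection $P$, add one to the counter on the range of $I-P$. This use of a counter follows Low and Wiebe (2018). Let $U$ be the following circuit.

1. Test $x=u$.
2. Repeat $\ell$ times: test $R_{i-1}(x,x')=1$, test that $x$ is in state $|+\rangle$, and swap $x$ with $x'$.
3. Test $x=v$.

The test of $R_{i-1}$ uses two calls to $O_{i-1}$, which compute and then erase the workspace bit. All other operations are free gates.

There are $2\ell+2$ tests, so the component with counter zero is obtained by applying all the tested projections in order. On this component, one repetition sends $f\otimes|+\rangle$ to $n^{-1}(R_{i-1}^\top f)\otimes|+\rangle$. Its final squared norm is therefore

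$$
n^{-2\ell-1}\big((R_{i-1}^{\ell})_{uv}\big)^2 .
$$

Since $R_{i-1}$ is reflexive, this is zero if $R_i(u,v)=0$ and at least $n^{-2\ell-1}$ otherwise.

**Amplification.** Let $\omega=e^{\mathrm i\pi/3}$. Let $V_{\rm in}$ multiply the initial workspace vector by $\omega$, and let $V_{\rm out}$ multiply the counter-zero subspace by $\omega$. Both are free gates. Following Grover (2005), define

$$
U^{(0)}=U,\qquad U^{(h+1)}=U^{(h)}\,V_{\rm in}\,(U^{(h)})^\dagger\,V_{\rm out}\,U^{(h)} .
$$

Fix $u,v$, and suppose that the output of $U^{(h)}$ has squared norm $\eta$ outside the counter-zero subspace. In the output of $U^{(h+1)}$, that component is multiplied by

$$
1+(\omega-1)\big(\omega(1-\eta)+\eta\big)=\omega\eta .
$$

Its squared norm therefore becomes $\eta^3$.

Choose the least $h$ with $3^h\ge n^{4\ell}$. If $R_i(u,v)=0$, the counter-zero component remains zero. Otherwise, the complementary component has squared norm at most $\exp(-n^{2\ell-1})$.

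Apply $U^{(h)}$, flip $b$ if the counter is zero, and undo $U^{(h)}$. This circuit is block diagonal in $u,v$. On inputs whose workspace is in its initial state, it differs from $O_i\otimes I$ by at most

$$
\tau=2\exp(-n^{2\ell-1}/2)
$$

in operator norm. Since $O_{i-1}$ is its own inverse, the circuit makes $q=4\ell\,3^h\le12\ell\,n^{4\ell}\le n^{5\ell}$ calls to $O_{i-1}$.

### C.3 Proof of Theorem 7

Substitute the implementations recursively, with one workspace per level. Exact calls leave the lower workspaces in their initial states. Telescoping over the calls shows that the error $\tau_i$ at level $i$, on initialized workspaces, satisfies $\tau_i\le q\tau_{i-1}+\tau$, with $\tau_0=0$. Hence

$$
\tau_j\le2j\,n^{5j\ell}\exp(-n^{2\ell-1}/2)\le\tfrac14
$$

for large $n$, uniformly in $j\le\log n$ and $\ell\ge2$.

At the top level, replace the registers $u,v$ by the constants $r,c_1$. The tests $x=r$ and $x=c_1$ remain free gates. Since $\ell^j\ge n$, the ideal output bit says whether $c_1$ is reachable. Let $z_0=w_2$ be the initial workspace with output bit zero, and let $w_1$ be the same vector with output bit one. These are invariant unit vectors, and $\mu\ge1-\sqrt2\,\tau_j\ge1/2$.

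There are $2j$ vertex registers, so the order is at most $2j$. The real dimension is $4\big(2(2\ell+3)n^2\big)^j\le n^{4j}$ for large $n$. The number of edge gates is $q^j\le n^{5j\ell}$, which gives the gain bound. ∎

## D Order and Width

**Lemma 14 (Narrow spaces have small order).** *Let $\nu=n-3\ge2$ and $k+1\le\sqrt\nu$. A state space that does not have order at most $k$ has width at least $\frac12\big(\sqrt\nu/(k+1)\big)^{k+1}$.*

*Proof.* We use the following standard facts (Sagan, 2001). The real irreducible representations of $S_\nu$ are indexed by Young diagrams, and their dimensions count standard tableaux. Transposing a diagram tensors the representation with the sign. Restriction to $S_{\nu-1}$ removes one box in all possible ways.

Induce $\mathcal H$ from $\mathfrak A$ to $S_\nu$. The result has dimension $2\dim\mathcal H$ and contains $\mathcal H$ as an $\mathfrak A$-subrepresentation. Order at most $k$ is preserved by direct sums and, by projection, by passing to subrepresentations. Some irreducible constituent therefore fails to have order at most $k$ under $\mathfrak A$. Transposing its diagram does not change its restriction to $\mathfrak A$, so we may assume that the first row has length $a\ge\sqrt\nu$.

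If $a\ge\nu-k$, the restriction rule gives a nonzero vector fixed by $S_{\nu-k}$. Its translates under $S_\nu$ span the constituent, which would then have order at most $k$. Thus at least $k+1$ boxes lie below the first row.

Remove boxes below the first row until exactly $k+1$ remain there. This cannot increase the dimension. Put $1,\dots,k+1$ at the start of the first row, and choose any $k+1$ of the remaining $a$ numbers for the lower boxes. Each choice extends to a standard tableau. Hence

$$
2\dim\mathcal H\ge\binom{a}{k+1}\ge\Big(\frac{\sqrt\nu}{k+1}\Big)^{k+1}.\qquad∎
$$

### D.1 Proof of Theorem 8

**Lower bound.** Take $D=\lceil3p\rceil\le4p$, and let $k$ be the largest integer with $(16p)^{3k-1}\le n-3$. For large $n$, we have $k\ge1$ because $p\le n^{1/3}$. Condition (2) holds, and

$$
\varepsilon\le3n\,2^{-3p/2}<2^{-p}/12,\qquad\frac{\log(n-3)}{3\log(16p)}<k+1\le\log n . \tag{11}
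$$

By Corollary 3, a flow with $\log\kappa\le p$ has order at least $k+1=\Omega(\log n/\log p)$. By Lemma 14, its width is at least $n^{(k+1)/3}$ for large $n$.

**Upper bound.** Apply Theorem 7 with $j=\lceil4\log n/\log p\rceil$, which is at most $\log n$ for large $n$. Then $\lceil n^{1/j}\rceil\le2p^{1/4}$. Since $\log n\le p^{1/3}$,

$$
\log\kappa\le\log20+10\,p^{1/4}\log^2n\le5+10\,p^{11/12}\le p
$$

for large $n$. The order is at most $2j$, and the width is at most $n^{4j}$. ∎

### D.2 Proof of Corollary 9

Take $p=\log^{\max(c,3)}n$, and choose $D,k$ as in Appendix D.1. Suppose that the state space, regarded as a real space, has order at most $k$. A query is given by an equivariant family with $M_0=I$ and $M_e=-2P_e$. By Theorem 2, the map $T$ conjugates the query for $\mathcal G_1$ to within $2\varepsilon$ of the query for $\mathcal G_2$. It fixes the initial state and commutes with the other unitaries and with the measurement.

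As in the hybrid argument of Bennett et al. (1997), the errors add over the $Q$ queries. The rotated final state on $\mathcal G_1$ is therefore within $2\varepsilon Q$ of the final state on $\mathcal G_2$. The probabilities of answering $c_1$ differ by at most $4\varepsilon Q$, which is less than $1/3$ by (11) and $Q\le2^p$. This contradicts correctness on both instances.

The order thus exceeds $k$. Lemma 14 gives dimension $n^{\Omega(\log n/\log\log n)}$, and taking logarithms proves the claim. ∎
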